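# Kidney Exchange with Dual Donors and No Length Limits: A Quasi-Polynomial $n^{1/2+\varepsilon}$-Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In dual-donor kidney exchange, a patient enrolls with up to two proxy donors, both of whom may donate if the patient is served. Caragiannis, Gawron, Hansen, and Zhang showed that, with unbounded chains and any fixed bound on the cycle length, the number of served patients is NP-hard to approximate within $n^{1-\varepsilon}$. With no bound on cycles either, they excluded only constant factors.

We ask whether this difference is inherent, and show that it is, unless NP has quasi-polynomial-time algorithms. For unbounded cycles and chains and every fixed $\varepsilon>0$, we give a deterministic quasi-polynomial-time algorithm that approximates the optimum within $O(n^{1/2+\varepsilon})$ on every compatibility graph. Its main ingredient is a layered residual network, which allows local search to reroute a solution whose chains branch.

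## 1 Introduction

Kidney exchange programs let patients with incompatible donors trade these donors among themselves [14]. In the classical model, the computational difficulty comes entirely from limits on the length of exchanges. Without such limits, an optimal exchange is found by a matching computation [1].

Caragiannis, Gawron, Hansen, and Zhang [6] recently studied exchanges in which both donors of a served patient may donate. An allocation then consists of cycles from which branching chains grow. They write $(k,\ell)$-DDKE for the problem of serving the most patients with cycles of length at most $k$ and chains of length at most $\ell$. Here, removing the limits no longer makes the problem easy.

### 1.1 Dual-donor exchange without length limits

For unbounded chains, [6] contains two very different lower bounds. For every finite $k\ge2$, it is NP-hard to approximate $(k,\infty)$-DDKE within $n^{1-\varepsilon}$, where $n$ is the number of patients. For $(\infty,\infty)$-DDKE, only constant factors are excluded. One may suspect that the second bound is merely weaker than the truth, since both problems ask for a large structure of bounded degree in a directed graph. We show that the two problems really differ.

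**Theorem 1.** *For every fixed $\varepsilon\in(0,1]$, there is a deterministic algorithm for $(\infty,\infty)$-DDKE that runs in time $2^{(\log n)^{O(1/\varepsilon^2)}}$ and serves $\Omega(\mathrm{OPT}^{1/(2+\varepsilon)}/\log^5 n)$ patients. In particular, it approximates the optimum within $O(n^{1/2+\varepsilon})$.*

**Corollary 2.** *Unless every problem in NP can be solved in quasi-polynomial time, there is no $\varepsilon>0$ for which approximating $(\infty,\infty)$-DDKE within $n^{1/2+\varepsilon}$ is NP-hard.*

The algorithm is a recursive local search. The obstacle is that an augmenting path may take a kidney from a patient's second donor and then use it to displace that very patient. Section 3 builds a network in which such false improvements cannot occur, while true ones survive at a polylogarithmic increase in cost. Section 4 shows that a good solution contains either many large subtrees or a long path with small subtrees attached, and reduces both cases to smaller problems.

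### 1.2 Related work and comparison

Exchanges with several donors per patient also appear in the clubs of Farina, Dickerson, and Sandholm [12], who give integer programs. We know of no earlier guarantee for $(\infty,\infty)$-DDKE with a ratio of the form $n^{1-\delta}$, even in quasi-polynomial time. The hardness for finite $k$ in [6] comes from the directed longest path problem [5].

The maximum binary tree problem in acyclic digraphs, studied by Chandrasekaran et al. [8], is a special case of our problem. Give every vertex two donors compatible with its possible children, and add the simulated altruistic donor of [6]. Their lower bound therefore excludes ratios $\exp(O(\log^{1-\varepsilon}n))$ in quasi-polynomial time under the Exponential Time Hypothesis. General instances also have cycles and patients with a single donor, at whom a chain cannot branch.

Related tree packings arise in max-min allocation [3, 4, 7], and augmentation in residual networks is used there in [2]. The layered methods in that literature remove congestion by giving up a fraction of the children of each vertex, which binary branching cannot afford. Chekuri et al. [10] maximize submodular functions over bipartite perfect matchings, using the recursive greedy method of Chekuri and Pál [9] to find alternating cycles. Our recursion is in the same spirit, but here the matching itself determines which donors are available.

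We also borrow heavy paths [15], balls of random radius [13], and the proposal argument of Conforti, Hassin, and Ravi [11], of which Lemma 4 is a version for trees.

## 2 Preliminaries

An allocation gives every served patient the kidney of one compatible donor. Each donor donates at most once, and only if their own patient is served. Our recursion produces instances with costs, so we use a more general language.

**Definition 1 (Networks).** A *network* is a directed multigraph, with loops allowed, in which each arc $e$ is *single* or *double*. It has a *gain* $g(e)\in\{0,1\}$, a nonnegative integer *cost* $c(e)$, and *weight* $w(e)=g(e)-c(e)$. An arc consumes one unit at its tail and delivers one unit at its head, or two units if it is double.

For an arc set $F$, let $\partial F(v)$ be the number of units delivered minus the number consumed at $v$. We call $F$ a *solution* if $\partial F\ge0$, and *positive* if $w(F)>0$. We say that $F$ *needs a unit at $u$* if $\partial F\ge-\mathbf 1_u$.

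To encode an exchange, represent each patient by a single arc of gain 1 followed by a double arc. Add single arcs from the head of this double arc to the patient's donors, and from each donor to the start of each compatible patient. All other gains and all costs are zero. Solutions and allocations then yield each other, with gain equal to the number of patients served.

**Wirings.** A *wiring* of $F$ assigns, at every vertex, as many leaving arcs as possible to distinct delivered units. This gives each assigned arc a *parent*. Every component is either a *tree*, rooted at the tail of its parentless arc, or a cycle with trees attached. An arc outside the cycles forms a *subtree* together with its descendants. Deleting a subtree from a solution leaves a solution. Paths and cycles may repeat vertices, but not arcs.

**Normal form.** We may replace each double arc $(u,v)$ by three arcs: a single arc $(u,m)$ to a new vertex, carrying the gain and cost; a double arc $x=(m,v)$; and a parallel single arc $x'$, the *bypass* of $x$. The resulting equivalent network is in *normal form*. A solution contains at most one of $x,x'$, and can use $x'$ whenever $x$ has fewer than two children. Once the double arcs are fixed, optimization is a minimum-cost flow problem. So a best solution with at most $m$ double arcs can be found in time $|G|^{O(m)}$.

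**Residual graphs.** The graph $G/A$ consists of the *forward* arcs, which are those outside $A$, and the *reversals* of the single arcs of $A$. For an arc set $Y$ of $G/A$, the set $A\oplus Y$ is obtained by adding the forward arcs and removing the reversed ones. Thus $\partial(A\oplus Y)=\partial A+\partial Y$. The set $F-A$ consists of $F\setminus A$ and the reversals of the single arcs of $A\setminus F$.

**Lemma 3 (Halving).** *Let $A$ be a solution with $\partial A(u)\ge1$. Let $F$ need a unit at $u$ and contain all double arcs of $A$. Given any designated arcs of $F$, we can compute a solution $F^*$ with $F\cap A\subseteq F^*\subseteq F\cup A$ that contains at least half of them.*

*Proof.* Suppose $F$ is not a solution. A wiring of $F-A$ has at most $\partial A(v)$ trees rooted at each $v\ne u$, and exactly $\partial A(u)+1\ge2$ trees rooted at $u$. Delete a tree at $u$ with the fewest designated arcs, and apply the rest to $A$. ∎

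**Lemma 4 (Rerouting).** *Consider a wired forest and a family of paths. Suppose that each path arc may* clash *with one forest arc having the same tail. We can choose a suffix of each path and delete disjoint subtrees so that:*

1. *no arc of a suffix clashes with a remaining arc;*
2. *each deleted subtree has its own* attached *suffix, whose first arc clashes with the root arc of that subtree;*
3. *every unattached suffix is the whole path.*

*Proof.* Start with empty suffixes. While some unattached suffix is not the whole path, extend it by one arc. If the new arc clashes with a remaining arc $e$, delete the subtree of $e$, attach the suffix to it, and detach all suffixes attached to descendants of $e$. Suffixes only grow, so the process ends. ∎

An attached suffix can draw on the unit that fed its deleted subtree.

Throughout, $L=\lceil3\log_2n\rceil$ and $n$ is sufficiently large. To *guess* an object means to try all possibilities.

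## 3 Improving a given solution

Fix a network $G$ in normal form and a solution $A$ with $g(A)\le D<2^L$. Wire $A$, delete all subtrees and components without gain, and replace double arcs with fewer than two children by their bypasses. This does not decrease $w(A)$.

### 3.1 The layered network

Let $x$ be a double arc of $A$. If $x$ lies on a cycle, its *light child* is the child off the cycle. Otherwise, it is a child whose subtree has the smaller gain. Let $\lambda(x)$ be the gain of this *light subtree*, and let $\lfloor\log_2\lambda(x)\rfloor$ be the *rank* of $x$.

The *branch* of $x$ starts with its light child and follows non-light children to a leaf. It has the same rank as $x$. If a double arc lies on a branch, we regard its bypass as lying there too. Double arcs inside the light subtree of $x$ have smaller rank than $x$, so every gain arc lies in at most $L$ light subtrees. Hence

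$$\sum_y\lambda(y)\le LD,\qquad \lambda(x)+\sum_{y\text{ in the light subtree of }x}\lambda(y)\le L\lambda(x).\tag{1}$$

We *switch off* $x$ by deleting its light subtree and replacing $x$ by $x'$. We *cut* a branch by deleting the subtree of one of its arcs. A *pruning* is any result of such operations. It is a solution with one spare unit at the end of each surviving, possibly empty, initial part of a branch.

Let $A_j$ be obtained by switching off all arcs of rank below $j$. It has $N_j\le LD/2^j$ double arcs. In $G/A_j$, the *length* $\operatorname{len}$ of a forward arc is its cost, and that of a reversed arc is its gain. As an exception, the reversed bypass of a double arc $y\in A$ has length $\lambda(y)$. The reversed arcs have total length at most $2LD$.

Fix $r\le L$ and integer radii $0\le\rho_j<2^j$ for $j<r$. Let $R_j$ be the set of vertices reachable in $G/A_j$ from a vertex on a branch of rank $j$, by a path of single arcs of length at most $\rho_j$. Let $R_r$ contain all vertices.

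**Definition 2 (Layered network).** The network $H$ has a vertex $(v,i)$ in *layer* $i$ for each $v\in R_i$.

For each arc $e=(u,v)$ of $G/A_i$ with $v\in R_i$, it has one *copy* of $e$ in layer $i$, from $(u,k)$ to $(v,i)$. Here $k$ is the least index with $k\ge i$ and $u\in R_k$. The copy has gain 1 if $e$ is a forward gain arc outside $A$ and $i$ is the least index with $v\in R_i$. Otherwise it has gain 0.

For $j<i$, the copy is *$j$-marked* if one of the following holds:

- $e$ leaves $R_j$;
- $e$ is double and $v\in R_j$;
- $e$ is the reversed bypass of an arc of rank $j$.

Its cost is $4\operatorname{len}(e)$, plus $1000L\cdot2^j$ for each $j$-mark.

Finally, each vertex in a layer $i<r$ receives double *purchase loops* of cost $12\cdot2^i$, as many as it has leaving arcs.

Arcs never lead to a higher layer. A unit taken from a branch of rank $j$ is thus confined to layers in which the double arc of that branch cannot be undone. We call layer $r$ the *top* layer and the others *lower* layers.

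### 3.2 From $H$ to $G$

**Lemma 5 (Conversion).** *Let $Y$ be a wired arc set of $H$ without purchase loops, in which every leaf has gain and every component contains gain. Let $Y$ be either a tree rooted at $(u,h)$, or a solution whose cycles all lie in layer $h$. Assume that every proper subtree rooted in a lower layer $i$ has gain at most $12\cdot2^i$.*

*Let $M_j$ count the $j$-marked arcs of $Y$, and let $M=\sum_j2^jM_j$. We can compute a pruning $A^-$, keeping all branches of rank at least $h$, and an arc set $F$ of $G$ such that:*

1. *$g(A\setminus A^-)\le4M$;*
2. *$F$ contains all double arcs of $A^-$, and is a solution or, in the tree case, needs a unit at $u$;*
3. *apart from bypasses of double arcs of $A$, every arc of $F\setminus A$ has a forward copy in $Y$, and every arc of $A^-\setminus F$ has a reversed copy in $Y$;*
4. *$F$ contains the originals of all gain arcs of $Y$ in layer $h$, and of all but $475LM$ of the other gain arcs of $Y$.*

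*Proof.* Call an arc of $Y$ *plain* if it is single and has no gain. Each plain arc has one child. So the plain arcs split into maximal paths, called *strands*, each followed by a non-plain arc. A strand *carries* the marks of its arcs and of this following arc. We first observe:

(∗) *A strand with an arc in a layer above $j$ whose head is in $R_j$ carries a $j$-mark.*

Indeed, the next arc has its tail in $R_j$, so by Definition 2 it also lies in a layer above $j$. If it leaves $R_j$ or is double, it is marked. Otherwise it has no gain, so it is plain and we repeat the argument.

*Step 1: pruning $A$.* Switch off every double arc $y$ of $A$ for which $Y$ contains a copy of $y$ or of the reversal of $y'$. Such a copy lies in a layer above the rank of $y$, and has a mark of that rank.

Next apply Lemma 4 to the strands and the remaining light subtrees of rank below $h$. A forward copy in layer $k$ clashes with its original if the latter lies on a branch of rank below $k$. Let $A^-$ be the resulting pruning.

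By (∗), at most $2M_j$ operations concern branches of rank $j$. This proves item 1. By (1), the double arcs missing from $A^-$ have total $\lambda$-value at most $4LM$.

Let $Z$ consist of the non-plain arcs of $Y$ and the chosen suffixes. The first arc of an attached suffix is now a root, and draws on the spare unit of its own cut branch.

*Step 2: the reference sets.* For $i\le h$, let $B_i$ be the pruning that keeps all branches of rank at least $i$ and agrees with $A^-$ on all other branches. Let $X_i$ be the set of its double arcs that are missing from $A^-$, and put $B_i'=B_i\setminus X_i$. Let $S_i$ consist of the arcs of $Z$ in layers above $i$ that are non-plain, or lie on a strand carrying no $j$-mark with $j\ge i$.

Every arc of $Z$ that lies in layer $i$ or in $S_i$ is a copy of an arc of $G/B_i'$. To see this, consider such an arc in layer $k\ge i$.

- If it is non-plain, its original is a gain arc outside $A$ or a double arc outside $A^-$.
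- If it is reversed, its original lies in $A_k$. It then lies in $B_i'$, unless it is the bypass of some $y\in B_i$. Since $y$ was switched off, it would have rank at least $i$, and the copy would have an excluded mark.
- If it is plain and forward, its original can lie in $B_i'$ only on a branch of rank $j<k$. The case $j\ge i$ is excluded by (∗), and the case $j<i$ by Step 1.

*Step 3: merging the layers.* We process $i=h,h-1,\dots,0$, deleting subtrees from $Z$ as we go. Let $o_i(v)$ count the roots at $v$ of the forest formed by the arcs of $Z$ in layers below $i$. Let $\chi=\mathbf 1_u$ in the tree case and $\chi=0$ otherwise. After stage $i$, we have a set $F$ with these properties:

- $\partial F\ge o_i-\chi$.
- The arcs of $S_i$ and of layer $i$ of $Z$ have distinct originals. The set $F$ contains the originals of the forward ones and of none of the reversed ones.
- The double arcs of $F$ are those of $A^-$ and those of $Z$ in layers at least $i$.

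For $i=h$, apply layer $h$ of $Z$ to $A^-$. For $i<h$, put $F^\circ=B_i'\oplus S_i$. It has the same double arcs as the current $F$, so $q=F-F^\circ$ consists of single arcs. Moreover, $\partial q\ge d$, where $d=o_{i+1}-\chi-\partial F^\circ$. We claim that

$$\sum_v\max\{d(v),0\}\le m_i:=2|X_i|+\sum_{j\ge i}M_j.$$

Each arc of $S_i$, and each root counted by $o_{i+1}$, consumes one unit. This unit comes from a parent in $S_i$, from a spare unit of $B_i$, or from $\chi$, unless the parent lies on a strand excluded from $S_i$. The exception occurs at most once per excluded strand. Removing $X_i$ loses at most $2|X_i|$ further units. This proves the claim.

By flow decomposition, $q$ contains at most $m_i$ arc-disjoint paths whose union $q'$ satisfies $\partial q'\ge d$.

Now delete from $Z$ the subtree of each layer-$i$ arc that has the same original as an arc of $S_i$. By (∗) and the definition of gains, that arc of $S_i$ is double and $i$-marked. So there are at most $M_i$ deletions. The remaining layer-$i$ arcs are arcs of $G/F^\circ$.

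Apply Lemma 4 to the paths of $q'$ and the forest of $Z$ in layers at most $i$, letting each path arc clash with its copy in layer $i$. Then apply the suffixes and the surviving layer-$i$ arcs to $F^\circ$. The result is the new $F$, and all three properties hold.

At the end, items 2 and 3 hold by construction. Each subtree deleted at stage $i$ has gain at most $1+24\cdot2^i\le 25\cdot 2^i$. The total gain lost is therefore at most

$$25\sum_i2^i(M_i+m_i)\le25(3M+16LM)\le475LM.\qquad∎$$

A path of single arcs is *pendant* if its vertices other than the first meet no other arcs.

**Lemma 6 (Soundness).** *From a positive solution $Y$ of $H$, we can compute a solution $A'$ of $G$ with $w(A')>w(A)$ such that one of the following holds:*

1. *all vertices of $A'$ lie in $A$ or in $R_0\cup\dots\cup R_{r-1}$;*
2. *$w(A')\ge w(A)+w(Y)$, and $A'$ contains the originals of all top-layer gain arcs of $Y$.*

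*Any pendant path of $A$ with gain at least $2^r$ is retained.*

*Proof.* Wire $Y$ so that each purchase loop is its own parent. Repeatedly delete subtrees and components without gain, and subtrees of nonpositive weight rooted in lower layers.

Suppose first that a subtree rooted at some $(u,h)$ with $h<r$ has gain above $12\cdot2^h$. Replace $Y$ by a minimal such subtree, which is positive, and apply Lemma 5.

Let $q$ be a shortest path of single arcs in $G/A_h$ from the branches of rank $h$ to $u$, meeting them only at its start. Its length is below $2^h$. In $A^-$, switch off every arc whose bypass $q$ reverses. If a forward arc of $q$ lies in the resulting pruning, it lies on a branch of rank below $h$. In that case, cut at the last such arc and let $q$ start with it. Otherwise, cut the branch of rank $h$ at the start of $q$.

Applying $q$ now gives a solution with a spare unit at $u$, all of whose double arcs lie in $F$. These operations lose at most $3\cdot2^h$ in gain and added cost together. Lemma 3, with the gain arcs of $F\setminus A$ designated, gives a solution $A'$ with

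$$w(A')-w(A)\ge\frac{g(Y)-475LM}{2}-4M-\operatorname{len}(Y)-3\cdot2^h\ge\frac{g(Y)}2-\frac{c(Y)}4-3\cdot2^h>0.$$

This is outcome 1.

If there is no such subtree, the components of purchase loops have nonpositive weight, and we delete them. If another component with its cycle in a lower layer is positive, apply Lemma 5 to it alone. Otherwise, delete all these components and apply Lemma 5 to the rest. In both cases,

$$w(F)-w(A)\ge g(Y)-479LM-\operatorname{len}(Y)\ge w(Y),$$

giving outcome 1 or outcome 2, respectively.

Finally, a pendant path as in the statement lies on a branch of rank at least $r$. Its reversed arcs cannot be reached from any cycle or any branch of smaller rank. So they occur in neither $Y$ nor $q$. ∎

### 3.3 From $G$ to $H$

For an arc set $W$, let $\xi_j(W)$ count its arcs leaving $R_j$. Let $\beta_j$ be $N_j$ plus the number of arcs of $A_j$ with exactly one end in $R_j$. Put $\xi(W)=\sum_{j<r}2^j\xi_j(W)$ and $\beta=\sum_{j<r}2^j\beta_j$.

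If the radii are chosen uniformly at random, a single arc $e$ of $G/A_j$ leaves $R_j$ with probability at most $\operatorname{len}(e)/2^j$. Applied to reversed arcs, this bounds the expected number of arcs of $A_j$ entering $R_j$ by $2LD/2^j+N_j$. At most $N_j$ more arcs of $A_j$ leave $R_j$ than enter it. A double arc leaves $R_j$ only if its bypass does. Hence

$$\mathbb E\beta=O(L^2D),\qquad\mathbb E\xi(W)\le Lc(W)+2\,\mathbb E\beta.\tag{2}$$

The last term can be omitted if $W$ is a solution arc-disjoint from $A$. Our algorithms guess the radii, at a cost of a factor $2^{L^2}$ in time.

**Lemma 7 (Lifting).** *Let $O$ be a wired solution with $c(O)\le D$ and $\xi(O)+\beta=O(L^2D)$. Then $H$ has an arc set $Y$ of cost $O(L^4D)$ such that:*

1. *$Y$ contains a copy with gain of all but $O(L^2D)$ gain arcs of $O$;*
2. *$\partial Y\ge0$ in the lower layers, and $Y$ lacks at most $2N_r$ units in the top layer;*
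3. *its top layer is $O_r-A_r$, where $O_r$ is a solution obtained from $O$ by deleting arcs and substituting bypasses.*

*A cycle of $O$ with a vertex outside $R_0\cup\dots\cup R_{r-1}$ survives in $O_r$, up to bypasses. Apart from purchase loops, all double arcs of $Y$ are copies of arcs of $O$. The lower copies of the arcs of such a cycle have their tails in lower layers.*

*Proof.* Let $O_0=O$. To obtain $O_{j+1}$ from $O_j$, delete every arc all of whose descendants, including itself, have their heads in $R_j$. Then bypass each remaining double arc with head in $R_j$ and fewer than two children. The result is again a solution.

Every remaining arc with head in $R_j$ leads to an arc leaving $R_j$. Hence at most $\xi_j(O)$ of these arcs enter $R_j$, and at most $\xi_j(O)$ are double.

In layer $j<r$, take the copies of the arcs of $O_j-A_j$ with both ends in $R_j$. Also take the copies of its forward arcs that enter $R_j$ and are deleted when $O_{j+1}$ is formed. In the top layer, take $O_r-A_r$.

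Let $o_j(v)$ count the chosen copies in layers below $j$ whose tail is $(v,k)$ for some $k\ge j$. By induction, $\partial O_j\ge o_j$. Indeed, $o_{j+1}$ vanishes on $R_j$, while outside $R_j$ each newly counted arc has been deleted and no entering arc has changed.

The set $A_j$ has $N_j$ spare units and $N_j$ arcs that cannot be reversed. So $\partial(O_j-A_j)$ falls short of $o_j$ by at most $2N_j$ units in total. For $j<r$, the omitted arcs entering $R_j$ account for at most $2\xi_j(O)+\beta_j$ further units. Supply all missing units in lower layers by purchase loops, at total cost $O(L^2D)$. This proves item 2.

A gain arc of $O\setminus A$ is copied in the first layer containing its head, unless it is one of the omitted entering arcs. This proves item 1.

Each layer has total length $O(LD)$ and at most $2\xi_j(O)+\beta_j$ arcs with a $j$-mark. So it costs $O(L^3D)$, and there are at most $L+1$ layers. The assertions about cycles and double arcs follow from the construction. ∎

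## 4 Algorithmic results

Put $a=2+\varepsilon$ and $s(p)=2\lceil(L^5p)^a\rceil$. We construct two kinds of routines, each by means of the other. Both accept arbitrary networks.

**Definition 3.** A *$\kappa$-detector* finds a positive solution whenever some solution $O$ has $c(O)\le\kappa$ and $g(O)>c(O)^a$. A *$p$-maximizer* finds a solution of weight at least $p$ whenever some solution has cost at most $p$ and gain at least $s(p)$.

**Lemma 8.** *An $L^5p$-detector yields a $p$-maximizer.*

*Proof.* Double all costs and start from $A=\emptyset$. While $g(A)<2p$, build $H$ with $D=2p$ and $r=L$, so that $N_r=0$. By (2) and Lemma 7, for some radii $H$ has a solution of cost at most $L^5p$ and gain above $(L^5p)^a$. The detector and Lemma 6 then increase $w(A)$.

After at most $2p$ rounds, $g(A)\ge2p$, and the weight with doubled costs is still nonnegative. The true weight is therefore at least $p$. ∎

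### 4.1 Improvements from a comb

The next lemma makes progress with a $p$-maximizer even when $g(A)$ is much larger than $p$. A *tooth* of a path or cycle is a tree rooted at the head of one of its double arcs. Each double arc has at most one tooth, and the teeth are arc-disjoint from each other and from the path or cycle.

**Lemma 9.** *Let $L^3\le p\le D<2^L$, and let $A$ be a solution with $g(A)\le D$. Suppose that $G$ contains:*

- *a cycle $C$, arc-disjoint from $A$, with $c(C)\le4p/L^3$ and a single gain arc $f$;*
- *a union $K$ of arc-disjoint cycles of single arcs, avoiding the arcs of $C$;*
- *teeth of $C$ in $G/K$, each of gain at most $s(p)$, with total gain at least $L^5s(p)D/p$.*

*Only forward arcs of teeth count toward gain and cost. Assume that $C$, $K$, and the teeth cost at most $D$ together. Let $V^*$ contain all vertices of $A$ but not the head of $f$, and let every arc leaving $V^*$ cost at least $p/L^3$.*

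*Given $A$, $f$, $V^*$, and a $p$-maximizer, we can find a solution $A'$ with $w(A')>w(A)$. Either $A'$ lies inside $V^*$, or $f\in A'$ and $w(A')\ge w(A)+p/2$. Pendant paths of $A$ with gain at least $p$ are retained.*

*Proof.* Pass to normal form. Write $s=s(p)$ and $\delta=p/40$, and choose $r$ with $2^r\le p/L^3<2^{r+1}$. Then $N_r=O(L^4D/p)$, and all $R_j$ with $j<r$ lie in $V^*$.

Let $W$ consist of $C$, $K$, and the forward arcs of the teeth. By (2) and Markov's inequality, some radii satisfy $\xi(W)+\beta=O(L^2D)$ and $\xi(C)=O(Lc(C))$.

Let $C'$ be the top-layer copy of $C$ with all double arcs bypassed. It costs $O(L^2c(C))\le\delta$. Restoring one double arc, or using one purchase loop, costs at most $\delta$. We show that $H$ has a solution of cost at most $p/4$ and gain at least $2s$ that contains $C'$, with some double arcs restored.

*Most teeth are cheap to reach.* Let $\pi(v)$ be the minimum of $\delta$ and the cost of a cheapest top-layer path to $v$ from the head of a double arc of $C$. Such a path may use only single arcs outside $C'$. For $e=(u,v)$, write $\nabla e=\pi(v)-\pi(u)$.

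For a single arc of $A_r$, the decrease $-\nabla e$ is at most the cost of its reversed copy. For a double arc, it is at most $\delta$. The sum of $\nabla e$ over $A_r$ is at most $N_r\delta$. Thus the increases on $A_r$ sum to $O(L^4D)$.

Each arc of $W\setminus C$, or its bypass, either lies in $A_r$ or has a single top-layer copy whose cost bounds its increase. So the increases on $W\setminus C$ also sum to $O(L^4D)$. On $K$, increases and decreases balance. Therefore the increases along all teeth sum to $O(L^4D)$.

It follows that only $O(L^4D/p)$ teeth contain a vertex with $\pi=\delta$. Discard them. The others keep at least half of the gain.

*Cutting the lifted solution.* Apply the remaining teeth and $C$ to $K$, obtaining a solution $O$. Wire it with $C$ as a cycle, and let $Y$ be given by Lemma 7. Call a gain arc of $Y$ *good* if it comes from a tooth. There are at least $L^5sD/(3p)$ good arcs.

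Remove the top-layer copy of $C$ from $Y$ and wire the rest. Each removed double arc may leave one tree at its head, which we assign to that arc. At most $2N_r$ trees are unassigned.

Open each cycle whose component costs more than $\delta$ by deleting one of its arcs. Then repeatedly delete the root arc of a minimal subtree costing more than $\delta$. After $O(L^4D/p)$ deletions, every component costs at most $\delta$, and $O(L^4D/p)$ trees are unassigned.

Give each tree rooted in a lower layer a purchase loop, and give each assigned tree its double arc. Group these trees and the cyclic components into $O(L^4D/p)$ bundles of cost at most $8\delta$. Each bundle forms a solution together with $C'$.

For each remaining tree that contains a good arc, descend to the first arc that is double or good, and keep its subtree. If this subtree is rooted in a lower layer, add a purchase loop and $C'$. Otherwise it is rooted at a vertex $u$ of an undiscarded tooth, so $\pi(u)<\delta$. Then $C'$, one restored double arc, and a cheapest path form a solution with a spare unit at $u$. Lemma 3 gives a solution of cost at most $4\delta$ that contains this cycle and half of the good arcs of the tree.

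We have obtained $O(L^4D/p)$ solutions of cost at most $p/4$, with total gain $\Omega(L^5sD/p)$. One of them, $Z$, has gain at least $2s$.

*Forcing $f$.* Put $H$ in normal form, and compute a cheapest cycle $Q$ of single arcs through the top copy of $f$. It costs at most $p/4$. If $w(Q)\ge p/2$, apply Lemma 6 to $Q$.

Otherwise $g(Q)<3p/4$. Consider $H/Q$ without the reversal of $f$, giving each reversed arc zero gain and a cost equal to the gain of its original. In this network, $Z-Q$ is a solution of cost at most $p$ and gain at least $s$. Run the maximizer and apply its output to $Q$. The result contains the top copy of $f$ and has weight at least $p/2$. Lemma 6 completes the proof. ∎

### 4.2 Solutions with many large subtrees

**Lemma 10.** *Let $L^6\le p\le\kappa$ and $m=\lceil16L^5\kappa/p\rceil$. Suppose that a solution of cost at most $\kappa$ has $m$ disjoint subtrees, each of gain at least $s(p)$. Given a $p$-maximizer, we can find a positive solution after guessing $O(m)$ arcs and vertices.*

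*Proof.* Pass to normal form and trim the subtrees to gain exactly $s(p)$. Let them be rooted at $v_1,\dots,v_m$. Let $U$ consist of their ancestors, with every double arc that does not branch toward them bypassed. Then $U$ has $m$ double arcs and $\partial U=\sum_j\mathbf 1_{v_j}$.

Guess these arcs and vertices. By minimum-cost flow, find $Q$ with the same double arcs, $\partial Q=\partial U$, and $c(Q)\le\kappa$. We may assume $g(Q)\le\kappa$, since otherwise $Q$ is positive.

Form $G'$ from $G/Q$ by doubling the forward costs and giving reversed arcs zero gain and cost. Add new vertices $z_j$ and single arcs $(z_j,v_j)$ of cost $\lceil4\kappa/m\rceil$. We maintain an arc set $A$ of nonnegative weight, initially empty, which is a solution when a free double loop is placed at each $z_j$ it uses.

If $g(A)>2\kappa$, apply $A$, without the new arcs, to $Q$. This gives a solution of $G$ of weight at least $g(A)/2-\kappa>0$.

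Otherwise $A$ uses at most $m/2$ of the $z_j$. Link the unused ones by a new cycle $C$ of zero cost, in which each is entered by a double arc and there is one single gain arc $f$. Let $V^*$ consist of all vertices off $C$.

The set $K=U-Q$ is a union of cycles of single arcs. Our subtrees avoid $U$, so they are trees of $G'/K$. Preceded by the arcs $(z_j,v_j)$, those with unused $z_j$ are teeth of $C$. Their total gain is at least $ms(p)/2-\kappa\ge7L^5s(p)\kappa/p$, and the total cost is at most $7\kappa$.

Lemma 9, with $D=7\kappa$, therefore increases $w(A)$, even after the arcs of $C$ are removed. At most $2\kappa+1$ rounds are needed. ∎

### 4.3 Solutions with a long path

In the remaining case, we build a path backward, one window at a time. We must keep the new chains from using the part that is still to be built. The next lemma shows that a cheap route back to that part would already give a good solution.

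**Lemma 11.** *Let a path $e_1,\dots,e_k$ have teeth of total gain $\gamma$, each of gain at most $s$. Let $q$ be a path from its end to its start, and let $\chi$ be the total cost of both paths and the teeth. If every solution of cost at most $\chi$ has gain at most $\alpha$ times its cost, then $\gamma\le4\alpha\chi+2s$.*

*Proof.* Number the positions on the first path from $0$ to $k$. Removing $e_1,\dots,e_k$ from $q$ leaves possibly empty *jumps* between positions. A jump from $i$ to $j<i$ *covers* $e_{j+1},\dots,e_i$. Since $q$ goes from $k$ to $0$, every arc is covered. Let $h$ be the first index at which the teeth of $e_1,\dots,e_h$ have gain at least $\gamma/2$.

Suppose that a jump to a position $j<h$ shares an arc with a tooth of $e_{j+1},\dots,e_k$. Take these arcs and their teeth, delete the subtree of the last shared arc, and add the jump from that arc onward. This is a solution of gain at least $\gamma/2-s$, so $\gamma\le2\alpha\chi+2s$.

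Otherwise, take a minimal family of jumps covering $e_1,\dots,e_h$. It covers no arc more than twice. Each of these jumps forms a solution with the arcs it covers and their teeth. The solutions have total gain at least $\gamma/2$ and total cost at most $2\chi$, so $\gamma\le4\alpha\chi$. ∎

Set $b=\lceil L^{28/\varepsilon}\rceil$ and $t=\lceil(L^{21}b^3)^{1/\varepsilon}\rceil$.

**Lemma 12.** *Let $\kappa>t^2$, $p=\lfloor\kappa/t\rfloor$, and $\eta=\lfloor\kappa/b\rfloor$. Let $O$ be a wired solution of cost at most $\kappa$, and let $\Sigma$ be a cycle of its wiring or a path off its cycles. Suppose that $\Sigma$ has teeth in $O$, each of gain at most $s(p)$, with total gain at least $\kappa^a/L^{27}$.*

*Given a $p$-maximizer and a $100\eta$-detector, we can find a positive solution after $O(t^2)$ guesses of vertices and of integers bounded by $2^{O(L)}$.*

*Proof.* Put $s=s(p)$, $\alpha=\lceil(100\eta)^{a-1}\rceil$, and $\Gamma=20L^5st$. Then $\alpha\eta=\Theta((\kappa/b)^a)$, and the choice of $t$ gives $\alpha\eta\ge10t\Gamma$.

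Run the detector. If it fails, every solution of cost at most $100\eta$ has gain at most $\alpha$ times its cost. Below, distances are measured by cost in $G$.

*Choosing a stretch.* Remove $O(b)$ arcs and their teeth to split $\Sigma$ into parts that cost at most $\eta$, teeth included. Let $I$ be a part with the largest tooth gain, and let $y_0$ be its first vertex. Put $\varphi(v)=\min\{2\kappa,\operatorname{dist}(v,y_0)\}$.

Along an arc, $\varphi$ drops by at most the cost of the arc. So its total variation on $I$ is $O(\kappa)$, and $O(b)$ further removals split $I$ into stretches on which $\varphi$ varies by at most $\eta$. One stretch has tooth gain $\Omega(\kappa^a/(L^{27}b^2))$, which exceeds $81\alpha\eta$. Shorten it to a stretch $J$ with tooth gain between $80\alpha\eta$ and $81\alpha\eta$.

Let $y_1$ be the last vertex of $J$, and put $B=\{v:\varphi(v)<\varphi(y_1)-2\eta\}$. Both $J$ and its teeth avoid $B$.

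If $\varphi(y_1)<2\kappa$, take a shortest path from $y_1$ to $y_0$, and call its longest initial part of cost at most $2\eta$ the *exit path*. The exit path avoids $B$, and all later vertices of the shortest path lie in $B$. If $\varphi(y_1)=2\kappa$, the exit path is empty. In either case, let $z$ be its last vertex.

*Ordering the vertices.* For a position $y$ on $J$, let $g_y$ be the tooth gain up to $y$, and let $c_y$ be the cost up to $y$, teeth included. Put $\operatorname{pos}(y)=g_y/(4\alpha)-c_y$. This value starts at $0$, is always at least $-\eta$, and ends at $19\eta$ or more.

Choose $O(t^2)$ *anchors* on $J$, including both ends, so that each position is at most $2\Gamma$ in tooth gain before an anchor. Define

$$\psi(v)=\min_{y\text{ an anchor}}\bigl(\operatorname{dist}(v,y)+\operatorname{pos}(y)\bigr),\qquad\Delta=\frac{\Gamma}{2\alpha}.$$

Following $J$ to the next anchor shows that $\psi\le\operatorname{pos}+\Delta$ on $J$. Also, $\psi\le\eta$ on the part of $I$ before $J$.

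Call $\sigma\in[2\eta,16\eta]$ *bad* in either of two cases:

- $\psi$ drops from above $\sigma$ to at most $\sigma$ along an arc of $J$, of its teeth, or of the exit path;
- $\operatorname{pos}$ drops from above $\sigma+\Delta$ to at most $\sigma+\Delta$ along an arc of $J$.

The bad values have measure at most $4\eta$. Since $200t\Delta\le10\eta$, there are $m=50t$ values $\sigma_1<\dots<\sigma_m$ that are not bad and are at least $4\Delta$ apart.

If a position $y$ has $\operatorname{pos}(y)>\sigma_i+\Delta$, then $\psi(y)>\sigma_i$. Indeed, anchors at or after $y$ have $\operatorname{pos}>\sigma_i$. An earlier anchor $y'$ is either at distance above $99\eta$, or satisfies

$$\operatorname{dist}(y,y')+\operatorname{pos}(y')\ge\operatorname{pos}(y)-\frac{s}{2\alpha}>\sigma_i$$

by Lemma 11.

The thresholds $\sigma_i$ partition the vertices by their $\psi$-value into $V_0,\dots,V_m$. No arc of $J$, of its teeth, or of the exit path leads to an earlier part, and $y_1\in V_m$.

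Let $u_i$ be the first position on $J$ with $\psi>\sigma_i$. *Window $i$*, for $1\le i<m$, is the part of $J$ from $u_i$ to $u_{i+1}$. We have $\operatorname{pos}(u_i)\le\sigma_i+\Delta+s/(4\alpha)$ and $\operatorname{pos}(u_{i+1})\ge\sigma_{i+1}-\Delta$. So each window has tooth gain at least $\Gamma$. All but $t$ windows have path cost at most $p/L^3$.

The algorithm guesses $y_0,y_1,z$, the anchors with their values of $\operatorname{pos}$, the parts $V_i$ (each threshold is specified by a vertex), and the $u_i$.

*Building the path.* Delete $B$ and double all costs. Attach at $z$ a pendant path of $p$ gain arcs with zero cost, counted as part of $V_m$. Start with $A$ consisting of this pendant path and a cheapest path from $u_m$ to $z$ inside $V_m$. Its weight is at least $-6\eta$.

Process $i=m-1,\dots,1$. Before window $i$, the set $A$ contains the pendant path, needs a unit at $u_{i+1}$, and lies inside $V^*=V_{i+1}\cup\dots\cup V_m$. We stop as soon as $g(A)>10\kappa$.

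Restrict the network to $V_i\cup V^*$, and delete all arcs from $V^*$ to $V_i$. Add a free double loop at $u_{i+1}$, which makes $A$ a solution. Add also a single arc $f=(u_{i+1},u_i)$ of gain 1 and cost $\lceil p/L^3\rceil$.

If window $i$ has original path cost at most $p/L^3$, it forms with $f$ a cycle $C$ to which Lemma 9 applies, with $K=\emptyset$ and $D=10\kappa$. If the improved solution lies inside $V^*$, repeat. Otherwise, remove $f$ and the loop. The result needs a unit at $u_i$, and the weight has increased by at least $p/2$.

If the routine of Lemma 9 fails, add instead a cheapest path from $u_i$ to $u_{i+1}$ whose arcs have tails in $V_i$. All such additions together cost at most $2\eta$.

The weight always stays above $-\kappa$. Moreover, $48t$ successful windows would raise it above $10\kappa$. So the process stops, after $O(\kappa)$ improvements.

*Closing.* At this point $A$ needs a unit at some $u_j$ and lies inside $V_j\cup\dots\cup V_m$. With the original costs, its weight exceeds $9\kappa/2$. Removing the pendant path loses at most $\kappa$ and leaves a spare unit at $z$. The arcs of $I$ before $u_j$ have tails in earlier parts, so they are unused.

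If $\varphi(y_1)<2\kappa$, the rest of the shortest path followed by $I$ leads from $z$ to $u_j$, avoids the arcs of $A$, and costs at most $3\kappa$.

If $\varphi(y_1)=2\kappa$, then $\Sigma$ is not a cycle, and the ancestors of the first arc of $I$ all lie in $B$. Together with the beginning of $I$, they supply a unit at $u_j$ at cost at most $\kappa$, branching only once.

In either case, a minimum-cost flow computation with at most one branching arc completes $A$ to a positive solution. ∎

### 4.4 Proof of Theorem 1

We construct $\kappa$-detectors for $\kappa\le L^5n$ by induction. Pass to normal form. The promised solution has a component $O$ with $g(O)>c(O)^a$. Guess its cost and call it $\kappa$.

If $\kappa\le t^2$, keep only $\kappa+1$ gain arcs of $O$ and their ancestors. After bypassing, this is a positive solution with at most $\kappa+1$ double arcs. So we can find a positive solution directly.

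Otherwise, first look for a positive solution with at most one double arc. Then put $p_0=\lfloor\kappa/t\rfloor$, and apply Lemma 10 for every $p=2^ip_0\le\kappa/L^{21}$. Let $p_*$ be the largest of these values. Assume that all these attempts fail.

The *core* of $O$ consists of its cycle and all arcs whose subtree has gain at least $s(p_*)$. By Lemma 10, it has $O(L^{26})$ leaves. So it splits into the cycle and $O(L^{26})$ paths. Each of these has gain at most $\kappa$, since otherwise it would form, with its ancestors, a positive solution needing at most one double arc.

The rest of $O$ consists of subtrees hanging from the core. For each $p<p_*$ that we tried, Lemma 10 shows that those with gain in $[s(p),s(2p))$ have total gain

$$O\bigl(L^5(\kappa/p)\,s(2p)\bigr)=O\bigl(L^{20}\kappa^a\,p/\kappa\bigr).$$

The sum over $p$ is $O(\kappa^a/L)$. The subtrees of gain below $s(p_0)$ that hang from leaves of the core have total gain $O(L^{26}s(p_0))=o(\kappa^a)$.

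Thus at least $\kappa^a/2$ of the gain lies in teeth of gain below $s(p_0)$. The cycle or one of the paths carries at least $\kappa^a/L^{27}$ of it, and Lemma 12 finds a positive solution.

By Lemma 8, every routine used here reduces to detectors with parameter at most $\kappa/2$. The recursion therefore has depth $O(L)$. Each level multiplies the size of the network by $L^{O(1)}$ and adds at most $2^{O(L)}$ arcs. So all networks have size $2^{O(L\log L)}$, and all costs have polylogarithmically many bits.

Each call makes $O(t^2)$ guesses and then at most $2^{O(L^2)}$ recursive calls per guess, counting improvement rounds and radii. We halt any loop that exceeds its stated number of rounds, and verify every output. Since $t=L^{O(1/\varepsilon^2)}$, the total time is $2^{L^{O(1/\varepsilon^2)}}$.

Finally, run the $p$-maximizer for every $p\le n$ on the network of the exchange, in which all costs are zero. Return the best solution found, or any cycle if none is found and a cycle exists. The maximizer succeeds whenever $s(p)\le\mathrm{OPT}$, so we serve $\Omega(\mathrm{OPT}^{1/a}/L^5)$ patients. ∎

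## 5 Conclusion and open problems

When chains are unrestricted, a fixed limit on cycles makes dual-donor exchange NP-hard to approximate within $n^{1-\varepsilon}$ [6]. Without that limit, a ratio of $O(n^{1/2+\varepsilon})$ is achievable in quasi-polynomial time. This is a statement about worst-case complexity, and the algorithm is not meant for practical use.

We do not know whether the exponent $1/2$ is optimal. In our analysis, it arises in Lemma 12, where every window must be large enough to pay for rerouting the entire current solution. Sharing this cost among the windows might lead to a ratio of $n^\varepsilon$. It is also open whether any ratio of the form $n^{1-\delta}$ can be achieved in polynomial time.
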